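\documentclass[journal,twoside,web]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Acal{\mathcal{A}}
\newcommand\Bcal{\mathcal{B}}
\newcommand\Jcal{\mathcal{J}}
\newcommand\Xcal{\mathcal{X}}

\begin{document}
\title{Sharp Barrier Costs and Projection-Free Policy Gradient for Nonlinear Feedback Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear-quadratic control, policy gradient needs no stability constraint, because the cost diverges at the boundary of the stabilizing set. This letter determines which costs in a standard family have this barrier property for nonlinear systems. We consider smooth discrete-time closed loops whose Jacobian is nonsingular almost everywhere and bounded near each trajectory. Initial states have a density bounded below on a convex body $\Omega$, and stability means local exponential stability with attraction of all of $\Omega$. Let $p\ge1$, $s\ge0$, and let $\Psi$ be continuous, nondecreasing and unbounded. We prove that $\E\,\Psi(\sum_k(k+1)^s\|x_k\|^p)$ is a barrier for all such systems, in all dimensions, if and only if $p\le s+1$ and $\limsup_{t\to\infty}t^{-1/(s+1)}\log\Psi(t)=\infty$. The expected quadratic cost violates both conditions. The first condition comes from a sharp decay threshold: without exponential stability, almost no trajectory is $o(1/k)$, while explicit globally stable analytic systems of dimension $n\ge4$ decay as $\mathcal O(k^{-1+3/(2n)})$. An arbitrarily small smooth modification of the quadratic cost meets both conditions. From any stable initial controller, with a long enough finite horizon, enough samples and small steps, unprojected policy gradient on the modified cost keeps every iterate stable and reaches an approximate stationary point, with high probability. The constants are system dependent and not explicit.
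\end{abstract}

\begin{keywords}
Nonlinear control, policy gradient, coercivity, exponential stability, Datko theorem, risk-sensitive control.
\end{keywords}

\section{Introduction}
\label{sec:introduction}
A method that tunes a feedback controller should not destabilize it. For the linear-quadratic regulator (LQR), the cost itself prevents this. When the initial covariance is positive definite, the cost tends to infinity at the boundary of the set of stabilizing gains, so gradient descent with small steps stays in a compact stabilizing set \cite{fazel,bu}. This barrier property is the starting point of the convergence theory of policy optimization \cite{hu}. With a singular initial covariance, even the LQR gradient flow can reach the boundary in finite time \cite{liu}.

For nonlinear systems, stability is usually secured in other ways. The analyses in \cite{qu,perdomo} work close to a linear model, and \cite{furieri} builds stability into the parameterization. Nguyen and Cui \cite{nguyen} tune general structured controllers with a time-parallel policy gradient. Their method projects each update onto a compact convex set on which global asymptotic stability (GAS) and local exponential stability (LES) are known beforehand. All of their horizon-independent estimates depend on this set. Finding it requires a separate stability proof, and it excludes every controller that the proof does not cover. This raises the question of whether the cost can do the work of the projection.

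Two things must follow from a finite cost. The first is exponential stability. For linear systems, summability of $\|x_k\|^p$ along all trajectories implies it for every $p\ge1$, by the theorems of Datko, Pazy and Zabczyk \cite{datko,pazy,zabczyk}. The nonlinear versions in \cite{ichikawa,teel} require a bound proportional to $\|x_0\|^p$ at every initial state, which an expected cost does not provide. Alternatives between exponential and slow decay are known for special classes, such as equations with a self-adjoint linear part \cite{ghisi}. The second is attraction of every initial state. A finite expected cost gives attraction only almost everywhere, as do the density criteria of \cite{rantzer}.

In this paper, we find the exact condition for each. The first rests on volume. Along directions that the linearization does not contract, one step shrinks volume by a relative amount $\mathcal O(\|x\|)$ at most, so a set of positive measure cannot converge faster than $1/k$. One might expect the true threshold for a stable equilibrium to be $k^{-1/2}$, as it is for $\dot x=-x^3$, because homogeneous quadratic vector fields are never asymptotically stable. The quadratic cost would then suffice. We show that this expectation is correct when $1$ is not an eigenvalue of the linearization, and false in general. The second condition rests on continuity: a single nonconvergent trajectory is followed for $K$ steps by a set of probability at least $e^{-\mathcal O(K)}$.

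This letter makes three contributions, under the smoothness, nonsingularity and sampling assumptions of Section~\ref{sec:setting}.
\begin{enumerate}
\item
We prove that, in the absence of LES, almost no trajectory is $o(1/k)$. The exponent is optimal over all dimensions. For each $n\ge4$ we give an analytic GAS system, with identity linearization, all of whose trajectories are $\mathcal O(k^{-1+3/(2n)})$. Thus GAS and a finite quadratic cost do not imply LES.

\item
Among the costs $\E\,\Psi(\sum_k(k+1)^s\|x_k\|^p)$, we characterize those that are barriers for every system. The family contains the expected quadratic cost, time-weighted and absolute-error criteria \cite{graham}, and exponential risk-sensitive criteria \cite{jacobson}.

\item
We combine a time weight, a risk weight and a ridge term, all arbitrarily small. With high probability, finite-horizon Monte Carlo policy gradient on the resulting cost preserves LES and attraction of the whole sampling region, and reaches an approximate stationary point. It needs one admissible initial controller and no projection. With the unmodified cost, the same iteration loses attraction on a planar example.
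\end{enumerate}

\section{Barrier Costs for Nonlinear Systems}
\label{sec:setting}
As in \cite{nguyen}, the closed loop is
\begin{equation}\label{eq:closedloop}
x_{k+1}=F(x_k,\theta):=f(x_k)+g(x_k)\pi(x_k,\theta),
\end{equation}
with state $x_k\in\R^n$ and parameter $\theta\in\R^d$. The maps $f,g,\pi$ are smooth, $f(0)=0$, and $\pi(0,\theta)=0$. Every smooth $F$ with $F(0,\theta)=0$ has this form with $g=I_n$. The initial state is drawn from a distribution $\Xcal$ on a compact convex set $\Omega$ with nonempty interior. Its density is bounded below on $\Omega$ by a positive constant. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{definition}
A parameter $\theta$ is \emph{admissible} if the origin is LES, that is, $\nabla_xF(0,\theta)$ is Schur stable, and every trajectory starting in $\Omega$ converges to the origin. The set of admissible parameters is $\Acal$.
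\end{definition}

In \cite{nguyen}, attraction is required on all of $\R^n$. We use $\Omega$ because a cost cannot constrain the dynamics at states that are never visited. In our counterexamples, the admissible closed loops that approach the boundary are GAS.

\begin{definition}
The system \eqref{eq:closedloop} is \emph{regular} if the following hold, at least for every $\theta\notin\Acal$.
\begin{itemize}
\item[(A1)] $\det\nabla_xF(x,\theta)\ne0$ for almost every $x$.
\item[(A2)] For each trajectory starting in $\Omega$, $\nabla_xF(\cdot,\theta)$ is bounded on the union of the unit balls centered at its states.
\end{itemize}
\end{definition}

Condition (A1) holds for time-one maps of flows, and for analytic maps whose Jacobian is nonsingular at one point. By the inverse function theorem, it implies that preimages of null sets are null. Condition (A2) holds if $F(\cdot,\theta)$ is globally Lipschitz or if its trajectories are bounded.

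Fix $p\ge1$, $s\ge0$, and a continuous, nondecreasing, unbounded $\Psi:[0,\infty)\to[0,\infty)$, with $\Psi(\infty):=\infty$. We study the cost
\begin{equation}\label{eq:cost}
\begin{aligned}
\Jcal(x_0,\theta)&:=\sum_{k=0}^\infty(k+1)^s\|x_k\|^p,\\
\Bcal(\theta)&:=\E_{x_0\sim\Xcal}\left[\Psi(\Jcal(x_0,\theta))\right].
\end{aligned}
\end{equation}

\begin{definition}
The cost $\Bcal$ is a \emph{barrier} if $\Bcal(\theta_j)\to\infty$ whenever admissible parameters $\theta_j$ converge to a point outside $\Acal$.
\end{definition}

Inside $\Acal$, the compactness argument of \cite[Lemma~3.2]{nguyen} gives uniform estimates. We record the version that we need.

\begin{lemma}\label{lem:inside}
The set $\Acal$ is open. For each compact $\Theta\subset\Acal$ there are $C>0$ and $c\in(0,1)$ such that
\[
\|x_k\|+\|\partial_\theta x_k\|+\|\partial_\theta^2x_k\|\le Cc^k
\]
for all $k\ge0$, $x_0\in\Omega$ and $\theta\in\Theta$.
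\end{lemma}

\begin{proof}
Fix $\bar\theta\in\Acal$. Choose a norm, an open ball $U$ about the origin in this norm, and $c_0<1$, such that $\|\nabla_xF\|\le c_0$ on $U$ for all $\theta$ near $\bar\theta$. Then $U$ is forward invariant. At $\bar\theta$, the open sets $\{x_0:x_k\in U\}$ increase with $k$ and cover $\Omega$. One of them, with index $k_0$, therefore contains $\Omega$, and this persists for $\theta$ near $\bar\theta$. Hence $\Acal$ is open and $\|x_k\|\le Cc_0^k$ near $\bar\theta$.

For $k\ge k_0$, both $S_k:=\partial_\theta x_k$ and $\partial_\theta^2x_k$ obey linear recursions with contraction factor $c_0$. Since $F(0,\theta)=0$, their forcing terms are $\mathcal O(\|x_k\|)$ and $\mathcal O(\|x_k\|+\|S_k\|+\|S_k\|^2)$, respectively. Both therefore decay exponentially. A finite cover of $\Theta$ makes the constants uniform.
\end{proof}

\section{Characterization of Barrier Costs}
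\label{sec:characterization}
A parameter can be inadmissible because LES fails or because some state of $\Omega$ is not attracted. We treat the two cases separately and combine them in Theorem~\ref{thm:main}.

\subsection{Decay Without Exponential Stability}

Fix $\theta$ and omit it from the notation. With Jordan blocks, individual trajectories can decay quickly, as $x=6/t^2$ does for $\ddot x=x^2$. The next theorem shows that such trajectories form a null set.

\begin{theorem}\label{thm:gap}
Let $F$ satisfy (A1), and suppose that $A:=\nabla F(0)$ is not Schur stable. There is $\kappa>0$ such that, for almost every $x_0$ whose trajectory converges to the origin,
\begin{equation}\label{eq:gap}
\liminf_{K\to\infty}\frac1{\log K}\sum_{k<K}\|x_k\|^\iota\ge\kappa
\end{equation}
with $\iota=1$. If $1$ is not an eigenvalue of $A$, the same holds with $\iota=2$.
\end{theorem}

\begin{proof}
\emph{Invariant cone.}
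Choose linear coordinates $x=(\xi,\zeta)$ in which $A=\mathrm{diag}(A_c,A_s)$, where $A_c$ carries the $n_c\ge1$ eigenvalues of modulus at least one, and $\|A_s\|\,\|A_c^{-1}\|<1$. The component $\zeta$ may be absent. As in the proof of the Hadamard--Perron theorem \cite{katok}, every matrix close to $A$ maps the nonzero vectors of the cone $\{\|\zeta\|\le\|\xi\|\}$ to nonzero vectors of this cone.

Let $U$ be a small ball about the origin. The difference of two trajectories in $U$ is propagated by averages of $\nabla F$ over segments in $U$. Consequently, for fixed $\zeta_0$, the map $\xi_0\mapsto\xi_j$ is injective on the set where $x_0,\ldots,x_j\in U$.

\emph{Jacobian determinant.}
Denote the blocks of $\nabla F(x_k)$ by $F_{cc},F_{cs},F_{sc},F_{ss}$, and set
\begin{gather*}
P_0:=0,\qquad G_k:=F_{cc}+F_{cs}P_k,\\
P_{k+1}:=(F_{sc}+F_{ss}P_k)G_k^{-1}.
\end{gather*}
Then $\partial\xi_j/\partial\xi_0=G_{j-1}\cdots G_0$. The off-diagonal blocks are $\mathcal O(\|x_k\|)$. For small $U$, induction gives $\|P_k\|\le1$ and $\|P_{k+1}\|\le c_0\|P_k\|+C\|x_k\|$ with $c_0<1$. Hence $\sum_{k<j}\|P_k\|^2\le C\sum_{k<j}\|x_k\|^2$. For a fixed vector $e$, Taylor's formula gives
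\begin{align*}
\log|\det G_k|={}&\log|\det A_c|+e^\top x_k\\
&+\mathcal O(\|x_k\|^2+\|x_k\|\|P_k\|).
\end{align*}
Since $|\det A_c|\ge1$, we obtain
\begin{equation}\label{eq:det}
\log\left|\det\frac{\partial\xi_j}{\partial\xi_0}\right|\ge-C_0\Bigl(1+\sum_{k<j}\|x_k\|^\iota\Bigr)
\end{equation}
with $\iota=1$. If $I-A$ is invertible, then
\[
x_k=(I-A)^{-1}(x_k-x_{k+1})+\mathcal O(\|x_k\|^2).
\]
The sum of the terms $e^\top x_k$ then telescopes up to quadratic errors, and \eqref{eq:det} holds with $\iota=2$.

\emph{Volume estimate.}
Set $\kappa:=1/(4C_0)$. Let $Z_K$ consist of the initial states with $x_0,\ldots,x_K\in U$ and $\sum_{k<K}\|x_k\|^\iota\le\kappa\log K$. For $j<K$, let $Z_{K,j}$ be the subset on which $\|x_j\|^\iota\le2\kappa(\log K)/K$. On each slice $\zeta_0=\mathrm{const}$ of $Z_{K,j}$, the map $\xi_0\mapsto\xi_j$ is injective, and its determinant has modulus at least $e^{-C_0}K^{-1/4}$. Changing variables, integrating over $\zeta_0$, and using $n_c/\iota\ge\frac12$ gives
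\[
\mathrm{vol}(Z_{K,j})\le CK^{1/4}\Bigl(\frac{\log K}K\Bigr)^{1/2},\qquad K\ge2.
\]
Each point of $Z_K$ lies in at least half of the $K$ sets $Z_{K,j}$. So $Z_K$ obeys the same bound with $2C$.

By the Borel--Cantelli lemma, each point outside a null set $Z$ lies in only finitely many of the sets $Z_{2^i}$. If its trajectory stays in $U$, it satisfies \eqref{eq:gap}, since the partial sums are monotone. By (A1), almost every trajectory avoids $Z$ at all times. A convergent trajectory eventually stays in $U$, and \eqref{eq:gap} is unaffected by finitely many initial steps.
\end{proof}

\begin{corollary}\label{cor:datko}
Let $F$ satisfy (A1) and let $1\le p\le s+1$. If $\Jcal(x_0,\theta)<\infty$ on a set of initial states of positive measure, then the origin is LES. If $1$ is not an eigenvalue of $\nabla F(0)$, this also holds for $p=2$, $s=0$.
\end{corollary}

\begin{proof}
A finite cost implies $x_k\to0$, and H\"older's inequality gives
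\[
\sum_{k<K}\|x_k\|\le\Jcal^{1/p}\Bigl(\sum_{k<K}\frac1{k+1}\Bigr)^{1-1/p}=o(\log K).
\]
Without LES, this contradicts \eqref{eq:gap} with $\iota=1$. The last claim uses $\iota=2$.
\end{proof}

\begin{remark}
Condition (A1) cannot simply be dropped. A smooth map that equals $2x$ near the origin and vanishes on some open set has finite cost on that set.
\end{remark}

\subsection{Stable Systems That Approach the Threshold}

We now show that the exponent in Theorem~\ref{thm:gap} is optimal, even under GAS. Let $m\ge2$, $n=m+2$, and $x=(z,v,w)\in\R\times\R\times\R^m$. Let $Hw:=(w_2,\ldots,w_m,0)$, and let $e_m$ be the last coordinate vector of $\R^m$. Consider the analytic system
\begin{equation}\label{eq:fast}
\dot x=Q(x)+\varepsilon P(x)-(\theta^2+\Gamma w_2)\,x,
\end{equation}
where $\theta\in\R$ and
\begin{align*}
Q(x)&:=\bigl(v^2,\ \|w\|^2-zv,\ -vw\bigr),\\
P(x)&:=\bigl(0,\ 0,\ zHw+z^2\tanh(z)\,e_m\bigr).
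\end{align*}

\begin{remark}
The idea of the construction is as follows. The lossless field $Q$ turns the state from the negative $z$-axis toward the positive one. Near either half-axis, the chain $H$ amplifies the cubic term, so that $w_2$ becomes positive and of order $|z|^{1+\alpha}$, where
\[
\alpha:=\frac3{2m+1}.
\]
The last term of \eqref{eq:fast} uses this fractional power as a damping rate. The proof establishes an integrated form of this picture.
\end{remark}

The chain is handled through elementary bounds for functions with a nonnegative derivative of order $m$.

\begin{lemma}\label{lem:convex}
Let $y\in C^m[0,L]$ satisfy $y^{(m)}\ge0$. With $C$ depending only on $m$,
\begin{align}
y(L)&\ge-\frac CL\int_0^L|y|,\label{eq:endpoint}\\
\int_{L/4}^{3L/4}y^{(m)}&\le\frac C{L^m}\int_0^L|y|.\label{eq:mass}
\end{align}
If $L=2$, then also
\begin{equation}\label{eq:interior}
\max_{0\le j<m}|y^{(j)}(1)|\le C\int_0^2|y|.
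\end{equation}
\end{lemma}

\begin{proof}
Backward differences of order $m$ are nonnegative, so $y(L)\ge-2^m\sum_{i=1}^m|y(L-ih)|$. Averaging over $h\in(0,L/m)$ gives \eqref{eq:endpoint}.

Let $\chi\ge0$ be smooth, compactly supported in $(0,1)$, and equal to one on $[\frac14,\frac34]$. Integrating $\chi(\cdot/L)\,y^{(m)}$ by parts $m$ times gives \eqref{eq:mass}.

For $L=2$, \eqref{eq:mass} shows that on $[\frac12,\frac32]$ the function $y$ is within $C\int_0^2|y|$ of its Taylor polynomial of degree $m-1$ at $1$. Equivalence of norms on polynomials gives \eqref{eq:interior}.
\end{proof}

The next lemma describes the direction of the state near the $z$-axis. It allows an arbitrary nonnegative forcing, so it does not depend on the radial motion.

\begin{lemma}\label{lem:cap}
Let $0<\varepsilon\le1$, and let $\varphi\ge0$ be continuous. Suppose that $b(\sigma)\in\R$ and $a(\sigma)\in\R^m$ satisfy $|b|,\|a\|\le\frac15$ and
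\begin{equation}\label{eq:chart}
\begin{aligned}
b'&=-(1+b^2)b+\|a\|^2,\\
a'&=\varepsilon Ha-(b+b^2)a+\varphi e_m
\end{aligned}
\end{equation}
on $[0,L]$. Put $I:=\int_0^L|a_1|^3$. With constants depending only on $m$ and $\varepsilon$,
\begin{equation}\label{eq:cap1}
\int_0^Lb^2\le C(1+I),\qquad\int_0^La_2\ge cI-C.
\end{equation}
If $\varphi\ge r$ on $[0,L]$ for some $r\in(0,1]$, then
\begin{equation}\label{eq:cap2}
I\ge cr^\alpha L-C.
\end{equation}
\end{lemma}

\begin{proof}
Set $\mu:=b+b^2$, $M(\sigma):=\int_0^\sigma\mu$, and $y:=e^Ma_1$. Then $|\mu|\le\min\{\frac14,2|b|\}$ and
\[
y^{(j)}=\varepsilon^je^Ma_{j+1}\ \ (j<m),\qquad y^{(m)}=\varepsilon^{m-1}e^M\varphi\ge0.
\]

\emph{Upper bounds.}
By \eqref{eq:interior}, $\|a(\sigma)\|\le C\int_{\sigma-1}^{\sigma+1}|a_1|$ for $1\le\sigma\le L-1$. Since $a$ is bounded near the endpoints,
\[
\int_0^L\|a\|^i\le C\Bigl(1+\int_0^L|a_1|^i\Bigr),\qquad i=2,3.
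\]
Variation of constants, with $1\le1+b^2\le2$, gives
\begin{align}
|b(\sigma)|&\le e^{-\sigma}+\int_0^\sigma e^{-(\sigma-t)}\|a(t)\|^2dt,\label{eq:bup}\\
b(\sigma)&\ge-e^{-\sigma}+\int_0^\sigma e^{-2(\sigma-t)}\|a(t)\|^2dt.\label{eq:blow}
\end{align}
Young's convolution inequality applied to \eqref{eq:bup} yields
\begin{equation}\label{eq:bint}
\begin{aligned}
\int_0^L|b|&\le C\Bigl(1+\int_0^La_1^2\Bigr),\\
\int_0^L|b|^{3/2}&\le C(1+I).
\end{aligned}
\end{equation}
Since $b^2\le|b|^{3/2}$, the first part of \eqref{eq:cap1} follows.

\emph{Negative part of $a_1$.}
Because $m\ge2$, we have $|a_1'|\le2\|a\|$. Thus $a_1(\sigma)^2\le C\int_{\sigma-1}^\sigma\|a\|^2$ for $\sigma\ge1$. Together with \eqref{eq:blow}, this gives
\begin{equation}\label{eq:mulow}
\mu\ge b\ge ca_1^2-Ce^{-\sigma}\qquad\text{on }[0,L].
\end{equation}
In particular $M\ge-C$. Multiply \eqref{eq:mulow} by $e^{2M}$, integrate, and use $2M(\sigma)\le\sigma/2$ to obtain
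\[
\int_0^\sigma y^2\le C\bigl(e^{2M(\sigma)}+1\bigr)\le Ce^{2M(\sigma)}.
\]
By \eqref{eq:endpoint} on $[0,\sigma]$ and the Cauchy--Schwarz inequality, $a_1^-:=\max\{-a_1,0\}$ is at most $C\sigma^{-1/2}$. It is also bounded, so $\int_0^L(a_1^-)^3\le C$.

\emph{Sign of the average.}
By \eqref{eq:mulow},
\[
\mu a_1=\mu|a_1|-2\mu a_1^-\ge c|a_1|^3-Ce^{-\sigma}-4|b|a_1^-.
\]
H\"older's inequality and \eqref{eq:bint} give $\int_0^L|b|a_1^-\le C(1+I)^{2/3}$. Integrating $\varepsilon a_2=a_1'+\mu a_1$ therefore gives
\[
\varepsilon\int_0^La_2\ge cI-C(1+I)^{2/3},
\]
which implies the second part of \eqref{eq:cap1}.

\emph{Effect of the forcing.}
First let $L=L_0:=r^{-2/(2m+1)}\ge1$. We claim that $I\ge cL_0^{-1/2}$. We may assume $I\le L_0^{-1/2}$. Then $\int_0^{L_0}a_1^2\le L_0^{1/3}I^{2/3}\le1$, so $|M|\le C$ by \eqref{eq:bint}. Hence $y^{(m)}\ge cr$, and \eqref{eq:mass} gives
\[
rL_0\le CL_0^{-m}\int_0^{L_0}|a_1|\le CL_0^{2/3-m}I^{1/3}.
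\]
Thus $I\ge cr^3L_0^{3m+1}=cL_0^{-1/2}$. For general $L$, apply the claim on $\lfloor L/L_0\rfloor$ disjoint intervals. Since $L_0^{-3/2}=r^\alpha$, this proves \eqref{eq:cap2}.
\end{proof}

\begin{theorem}\label{thm:fast}
For each $n\ge4$ there are $\varepsilon,\Gamma,C>0$ such that, for every $\theta\in\R$, the origin of \eqref{eq:fast} is GAS and
\begin{equation}\label{eq:rate}
\|x(t)\|\le C(1+t)^{-1+\frac3{2n}}\quad\text{for }\|x(0)\|\le1,\ t\ge0.
\end{equation}
The time-one maps form a regular system with $\Acal=\R\setminus\{0\}$.
\end{theorem}

\begin{proof}
\emph{Motion of the direction.}
For a nonzero solution put $\omega:=x/\|x\|$ and $d\tau:=\|x\|\,dt$. Since $x^\top Q(x)=0$ and $\|P(x)\|\le2\|x\|^2$, for $\varepsilon\le1$ we have
\begin{equation}\label{eq:sphere}
\Bigl\|\frac{d\omega}{d\tau}-Q(\omega)\Bigr\|\le2\varepsilon,
\qquad\frac{d\log\|x\|}{d\tau}\le2+\Gamma.
\end{equation}
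Along the flow of $Q$ on the unit sphere, the coordinate $\omega_z$ is nondecreasing. The largest invariant subset of $\{v=0\}$ consists of the two poles $\omega_z=\pm1$. By LaSalle's principle and compactness, there is $\tau_0$ such that every solution of this flow with $\omega_z(0)\ge-0.99$ has $\omega_z(\tau)\ge0.995$ for all $\tau\ge\tau_0$.

Fix $\varepsilon$ so small that the perturbation in \eqref{eq:sphere} changes a solution by at most $0.005$ over a $\tau$-interval of length $2\tau_0$. This is possible by Gronwall's inequality, independently of $\Gamma$ and $\theta$. Restart the comparison after each interval of length $\tau_0$. It follows that once $\omega_z\ge-0.99$, we have $\omega_z\ge0.99$ from $\tau_0$ later onward.

Each interval $[t_1,t_2]$ in the domain of a solution thus splits into at most three subintervals. On the first $\omega_z\le-0.99$, the second has $\tau$-length at most $\tau_0$, and on the third $\omega_z\ge0.99$.

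\emph{Motion of the norm.}
Suppose that $\|x\|\ge r$ on $[t_1,t_2]$, where $r\in(0,1]$. On the first or the third subinterval, set
\[
b:=v/z,\qquad a:=w/|z|,\qquad d\sigma:=z\,dt.
\]
The last term of \eqref{eq:fast} cancels in these quotients. Direct differentiation gives \eqref{eq:chart} with $\varphi=\varepsilon\tanh|z|\ge cr$, and $|\omega_z|\ge0.99$ gives $|b|,\|a\|\le\frac15$. When $z<0$, the variable $\sigma$ runs opposite to $t$, and we apply Lemma~\ref{lem:cap} in the direction of increasing $\sigma$. For both signs of $z$,
\[
\frac{d\log|z|}{dt}=\frac{v^2}z-\theta^2-\Gamma w_2\le|z|\,(b^2-\Gamma a_2).
\]
By \eqref{eq:cap1}, we can fix $\Gamma$ so large that the increment of $\log|z|$ over the subinterval is at most
\[
\int_0^L(b^2-\Gamma a_2)\,d\sigma\le C-I,\qquad L:=\int|z|\,dt.
\]
If the subinterval has duration $\Delta$, then $L\ge0.99\,r\Delta$. By \eqref{eq:cap2}, the increment of $\log\|x\|$ is at most $C-cr^{1+\alpha}\Delta$. The same bound holds on the middle subinterval, by \eqref{eq:sphere} and $r\Delta\le\tau_0$. Adding the three bounds gives, uniformly in $\theta$,
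\begin{equation}\label{eq:radial}
\log\frac{\|x(t_2)\|}{\|x(t_1)\|}\le C_1-c\,r^{1+\alpha}(t_2-t_1).
\end{equation}

\emph{Stability and rate.}
By \eqref{eq:radial}, $\|x(t_2)\|\le e^{C_1}\|x(t_1)\|$ whenever $t_1\le t_2$. Solutions are therefore bounded and exist for all $t\ge0$, and the origin is stable. Also by \eqref{eq:radial}, no solution satisfies $\|x\|\ge r>0$ forever. This proves GAS.

Let $\|x(0)\|\le1$, and let $T_i$ be the first time at which $\|x\|\le2^{-i}$. Applying \eqref{eq:radial} with $r=2^{-i-1}$ gives $T_{i+1}-T_i\le C2^{i(1+\alpha)}$. Hence $T_i\le C2^{i(1+\alpha)}$, while $\|x(t)\|\le e^{C_1}2^{-i}$ for $t\ge T_i$. This is \eqref{eq:rate}, because $1/(1+\alpha)=1-3/(2n)$.

Finally, the time-one map is a local diffeomorphism with bounded trajectories, and its Jacobian at the origin is $e^{-\theta^2}I_n$.
\end{proof}

\begin{remark}
For $n=4$ the rate is $k^{-5/8}$, which is square summable. So even the worst-case quadratic cost over the unit ball stays bounded as LES is lost. In addition, the classical notion of admissibility, asymptotic stability with finite cost \cite{beard}, is strictly weaker than the one in \cite{nguyen}, even for analytic dynamics and quadratic costs.
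\end{remark}

\subsection{Loss of Attraction on a Null Set}

The second counterexample is planar. Let $x=(z,y)$, let $\Xcal$ be uniform on $\Omega=[-2,2]^2$, and set
\begin{equation}\label{eq:planar}
\begin{gathered}
F(x,\theta):=\Bigl(\frac{(1-\theta)z}{1+D(x)},\ \bigl(\tfrac12+z^2\bigr)\tanh y\Bigr),\\
D(x):=(z-1)^2+y^2.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:planar}
The system \eqref{eq:planar} and each of its iterates are regular, GAS and LES for $0<\theta\le1$, and inadmissible for $\theta\le0$. For $y_0\ne0$, let $\nu$ be the least nonnegative integer with $1.1^\nu|y_0|\ge1$. There are $C>0$ and $c_0\in(0,1)$ such that the trajectories of \eqref{eq:planar} from $\Omega$ satisfy
\begin{equation}\label{eq:planardecay}
\|x_k\|\le Cc_0^{\max\{k-\nu,0\}},\qquad0\le\theta\le1.
\end{equation}
Moreover, $\E[e^{t\nu}]<\infty$ for $t<\log1.1$.
\end{lemma}

\begin{proof}
The map is analytic and bounded, and its Jacobian at the origin is $\frac12\mathrm{diag}(1-\theta,1)$. This gives (A2), and (A1) for $\theta\ne1$. For $0<\theta\le1$, the inequalities
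\[
|z_{k+1}|\le(1-\theta)|z_k|,\qquad|y_{k+1}|\le(\tfrac12+z_k^2)|y_k|
\]
give GAS and LES. For $-1<\theta\le0$, the point $(1-\sqrt{-\theta},0)\in\Omega$ is a nonzero equilibrium. For $\theta\le-1$, LES fails. These arguments carry over to iterates.

Let $0\le\theta\le1$. Then $z_k$ moves monotonically toward zero and $|y_k|\le\frac92$. If $D(x_k)<\frac1{25}$, then $|y_k|<\frac15$ and $z_j>\frac45$ for all $j\le k$. For these $j$,
\[
|y_{j+1}|\ge1.14\tanh|y_j|\ge1.1\min\{|y_j|,\tfrac15\}.
\]
Hence $|y_k|\ge\min\{1.1^k|y_0|,\frac15\}$, which forces $k<\nu$. Consequently $|z_{k+1}|\le\frac{25}{26}|z_k|$ for $k\ge\nu$, and \eqref{eq:planardecay} follows. The last claim holds because $\mathbb P(\nu>k)\le1.1^{-k}$.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

The preceding results combine into the main theorem.

\begin{theorem}\label{thm:main}
Let $p,s,\Psi$ be as in \eqref{eq:cost}. The following are equivalent, where (a) and (b) range over all regular systems, of all dimensions, and all $\Omega,\Xcal$ as in Section~\ref{sec:setting}.
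\begin{itemize}
\item[(a)] For every system, $\Bcal(\theta)<\infty$ if and only if $\theta\in\Acal$.
\item[(b)] For every system, $\Bcal$ is a barrier.
\item[(c)] $p\le s+1$ and
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}\ t^{-1/(s+1)}\log\Psi(t)=\infty.
\end{equation}
\end{itemize}
Under (c), statement (a) also holds when $\|x_k\|$ is replaced by $\min\{\|x_k\|,1\}$ in \eqref{eq:cost}.
\end{theorem}

\begin{proof}
\emph{(c) implies (a).}
For $\theta\in\Acal$, the cost $\Jcal$ is bounded on $\Omega$ by Lemma~\ref{lem:inside}. Conversely, let $\Bcal(\theta)<\infty$. Then $\Jcal$ is finite almost everywhere on $\Omega$. Finiteness of the sum is unaffected by the truncation $\min\{\|x_k\|,1\}$. Suppose that $\theta\notin\Acal$. By (A1) and Corollary~\ref{cor:datko}, the origin is LES, so some trajectory $(\bar x_k)$ from $\Omega$ does not converge to it. By LES, $\|\bar x_k\|\ge2r$ for all $k$ and some $r\in(0,1]$.

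Let $\Lambda\ge1$ be the bound in (A2) for this trajectory. If $\|x_0-\bar x_0\|\le r\Lambda^{-K}$, then $\|x_k-\bar x_k\|\le r$ for $k\le K$. Hence $\Jcal(x_0,\theta)\ge c_1K^{s+1}$, with or without truncation, where $c_1:=r^p/(s+1)$. By convexity of $\Omega$, these initial states have probability at least $c\Lambda^{-nK}$. Taking $K=\lceil(t/c_1)^{1/(s+1)}\rceil$ yields
\[
\Bcal(\theta)\ge c\,\Psi(t)\exp\bigl(-Ct^{1/(s+1)}\bigr),\qquad t>0.
\]
The right side is unbounded by \eqref{eq:growth}, a contradiction.

\emph{(a) implies (b).}
By monotone convergence, $\Bcal$ is the supremum of its finite-horizon versions, which are continuous. It is therefore lower semicontinuous. If $\theta_j\to\bar\theta\notin\Acal$, then $\liminf_j\Bcal(\theta_j)\ge\Bcal(\bar\theta)=\infty$.

\emph{(b) implies (c).}
If $p>s+1$, choose $n\ge4$ with $p(1-\frac3{2n})>s+1$. Take the system of Theorem~\ref{thm:fast}, with $\Omega$ the unit ball. By \eqref{eq:rate}, $\Jcal$ is bounded uniformly in $x_0$ and $\theta$. Hence $\Bcal$ stays bounded as $\theta\to0$, and (b) fails.

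If \eqref{eq:growth} fails, then $\Psi(t)\le\exp(C+Ct^{1/(s+1)})$. Take the $j$-fold iterate of \eqref{eq:planar}. By \eqref{eq:planardecay}, its $k$th state has norm at most $Cc_0^{\max\{k-\nu/j,0\}}$. Therefore
\[
\Jcal\le C(1+\nu/j)^{s+1},\qquad\Psi(\Jcal)\le e^{C(1+\nu/j)},
\]
with constants independent of $j$ and of $\theta\in[0,1]$. For large $j$, the last bound is integrable by Lemma~\ref{lem:planar}. Then $\Bcal$ stays bounded as $\theta\downarrow0$, and (b) fails.
\end{proof}

\begin{remark}\label{rem:both}
For quadratic stage costs, a linear time weight alone does not give a barrier, and neither does an exponential $\Psi$ alone. Together they do. By Corollary~\ref{cor:datko}, a finite expected cost with the time weight alone already implies LES and attraction of almost every state in $\Omega$.
\end{remark}

\section{Projection-Free Monte Carlo Policy Gradient}
\label{sec:algorithm}
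Let the stage cost $l$ be smooth and satisfy
\begin{equation}\label{eq:stage}
l(0,\theta)=0,\qquad l(x,\theta)\ge c\min\{\|x\|^2,1\}.
\end{equation}
This covers the usual sum of a positive-definite quadratic state cost and a quadratic control cost. The objective in \cite{nguyen} is $\bar\Jcal(\theta):=\E[\sum_kl(x_k,\theta)]$. Guided by Remark~\ref{rem:both}, we fix any $\gamma>0$ and define
\begin{equation}\label{eq:phi}
\begin{aligned}
W_T(x_0,\theta)&:=\sum_{k=0}^T(1+\gamma k)\,l(x_k,\theta),\\
\Phi_T(\theta)&:=\frac1\gamma\log\E\bigl[e^{\gamma W_T(x_0,\theta)}\bigr]+\gamma\|\theta\|^2.
\end{aligned}
\end{equation}
Write $\Phi:=\Phi_\infty$. The ridge term serves only to keep $\theta$ bounded.

\begin{corollary}\label{cor:phi}
For a regular system and a stage cost satisfying \eqref{eq:stage}, every sublevel set of $\Phi$ is a compact subset of $\Acal$. If $\Acal\ne\emptyset$, then $\min\Phi\to\inf_\Acal\bar\Jcal$ as $\gamma\downarrow0$.
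\end{corollary}

\begin{proof}
By \eqref{eq:stage} and Theorem~\ref{thm:main}, with $p=2$, $s=1$ and $\Psi(t)=e^{ct}$, we have $\Phi=\infty$ outside $\Acal$. The function $\Phi=\sup_T\Phi_T$ is lower semicontinuous and at least $\gamma\|\theta\|^2$, so its sublevel sets are compact. Jensen's inequality gives $\Phi\ge\bar\Jcal$. By Lemma~\ref{lem:inside}, $\Phi(\theta)\to\bar\Jcal(\theta)$ as $\gamma\downarrow0$ for each $\theta\in\Acal$.
\end{proof}

Draw $x_{0,1},\ldots,x_{0,N}$ independently from $\Xcal$, and let $\hat\Phi_T$ denote \eqref{eq:phi} with the sample mean in place of the expectation. Its gradient is
\begin{equation}\label{eq:gradient}
\nabla\hat\Phi_T=\frac{\sum_je^{\gamma W_T(x_{0,j},\theta)}\nabla_\theta W_T(x_{0,j},\theta)}{\sum_je^{\gamma W_T(x_{0,j},\theta)}}+2\gamma\theta.
\end{equation}
With $\lambda_{T+1}=0$ and derivatives evaluated at $(x_k,\theta)$, the usual costate formula reads
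\begin{equation}\label{eq:costate}
\begin{aligned}
\lambda_k&=(1+\gamma k)\nabla_xl+\nabla_xF^\top\lambda_{k+1},\\
\nabla_\theta W_T&=\sum_{k=0}^T\bigl((1+\gamma k)\nabla_\theta l+\nabla_\theta F^\top\lambda_{k+1}\bigr).
\end{aligned}
\end{equation}
Each sample thus needs one state pass and one costate pass, as in \cite{nguyen}. Algorithm~\ref{alg:pg} allows both to be inexact.

\begin{algorithm}[!t]
\caption{Projection-Free Policy Gradient}
\label{alg:pg}
\begin{algorithmic}[1]
\Require Admissible $\theta_0$, weight $\gamma$, horizon $T$, sample size $N$, step size $\eta$, tolerance $\epsilon$
\State Draw $x_{0,1},\ldots,x_{0,N}$ independently from $\Xcal$
\For{$\ell=0,1,2,\ldots$}
\State Evaluate \eqref{eq:closedloop} and \eqref{eq:costate} for all samples in parallel
\State From \eqref{eq:gradient}, form $h_\ell$ with $\|h_\ell-\nabla\hat\Phi_T(\theta_\ell)\|\le\epsilon/2$
\If{$\|h_\ell\|\le\epsilon$}
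\State \Return $\theta_\ell$
\EndIf
\State $\theta_{\ell+1}\leftarrow\theta_\ell-\eta h_\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

The sampled cost is finite everywhere, so it is not itself a barrier. The next theorem shows that it is nevertheless high enough outside $\Acal$ to confine the iterates. The passage to samples uses a standard compactness argument for lower semicontinuous integrands \cite{artstein}.

\begin{theorem}\label{thm:algorithm}
Let the system be regular and let \eqref{eq:stage} hold. Fix $\gamma>0$ and $\theta_0\in\Acal$. There are a compact set $\Theta\subset\Acal$ and constants $C,\eta_0>0$ with the following property. If $\epsilon,\delta\in(0,\frac12]$, $0<\eta\le\eta_0$, and
\[
T\ge C\log\frac1\epsilon,\qquad N\ge\frac C{\epsilon^2}\log\frac1{\epsilon\delta},
\]
then, with probability at least $1-\delta$,
\begin{itemize}
\item[(i)] every iterate of Algorithm~\ref{alg:pg} lies in $\Theta$;
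\item[(ii)] the algorithm stops after at most $C/(\eta\epsilon^2)$ updates;
\item[(iii)] its output satisfies $\|\nabla\Phi(\theta_\ell)\|\le2\epsilon$.
\end{itemize}
For (i) and (ii), it suffices that $T\ge C$ and $N\ge C\log(1/\delta)$.
\end{theorem}

\begin{proof}
\emph{A finite horizon suffices.}
Put $\phi_0:=\Phi(\theta_0)$. By Corollary~\ref{cor:phi}, the set $\{\Phi\le\phi_0+3\}$ is a compact subset of the open set $\Acal$. Choose $\varrho>0$ so that its closed $2\varrho$-neighborhood $\Theta$ lies in $\Acal$, and let $O$ be its open $\varrho$-neighborhood. The set
\[
Y:=\{\theta:\gamma\|\theta\|^2\le\phi_0+3\}\setminus O
\]
is compact. It is covered by the open sets $\{\Phi_T>\phi_0+3\}$, which increase with $T$. Hence $\Phi_{T_0}>\phi_0+3$ on $Y$ for some finite $T_0$.

\emph{Finitely many samples suffice.}
For $x_0\in\Omega$ and $\theta$ in a fixed ball, $e^{\gamma W_{T_0}}$ is at least one, bounded, and Lipschitz in $\theta$. The function $e^{\gamma W_\infty(\cdot,\theta_0)}$ is bounded by Lemma~\ref{lem:inside}. Apply Hoeffding's inequality on a fixed finite net of $Y$ and at $\theta_0$. With probability at least $1-Ce^{-cN}$,
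\[
\hat\Phi_{T_0}>\phi_0+2\ \text{ on }Y,\qquad\hat\Phi_\infty(\theta_0)\le\phi_0+1.
\]
Since $\hat\Phi_T$ is nondecreasing in $T$ and at least $\gamma\|\theta\|^2$, on this event
\begin{equation}\label{eq:trap}
\theta_0\in\{\hat\Phi_T\le\phi_0+1\}\subset O\qquad\text{for all }T\ge T_0.
\end{equation}

\emph{Descent.}
By Lemma~\ref{lem:inside} and $l(0,\theta)=0$, the function $W_T$ and its first two $\theta$-derivatives are bounded on $\Omega\times\Theta$ uniformly in $T$. They converge exponentially as $T\to\infty$. Hence the gradient and Hessian of $\hat\Phi_T$ are bounded on $\Theta$ by a constant $L$ that is independent of $T$, $N$ and the samples. Set
\[
\eta_0:=\min\Bigl\{\frac1{2L},\frac\varrho{L+1}\Bigr\}.
\]
Suppose that $\hat\Phi_T(\theta_\ell)\le\phi_0+1$ and $\|h_\ell\|>\epsilon$. By \eqref{eq:trap}, $\theta_\ell\in O$. The step has length at most $\varrho$, so the segment to $\theta_{\ell+1}$ lies in $\Theta$. Since $\nabla\hat\Phi_T(\theta_\ell)^\top h_\ell\ge\frac12\|h_\ell\|^2$,
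\[
\hat\Phi_T(\theta_{\ell+1})-\hat\Phi_T(\theta_\ell)\le-\frac\eta2(1-L\eta)\|h_\ell\|^2\le-\frac{\eta\epsilon^2}4.
\]
Induction keeps all iterates in $O$, which proves (i). Since $\hat\Phi_T\ge0$, there are at most $4(\phi_0+1)/(\eta\epsilon^2)$ updates, which proves (ii).

\emph{Stationarity.}
At termination, $\|\nabla\hat\Phi_T(\theta_\ell)\|\le3\epsilon/2$. For $T\ge C\log(1/\epsilon)$, we have $\|\nabla\Phi_T-\nabla\Phi\|\le\epsilon/4$ on $O$. The quotient in \eqref{eq:gradient} is a ratio of sample means of functions that are bounded on $\Theta$ together with their $\theta$-derivatives. Its denominator is at least one. Apply Hoeffding's inequality on a net of $O$ with mesh $c\epsilon\le\varrho$ and at most $C\epsilon^{-d}$ points. This gives $\|\nabla\hat\Phi_T-\nabla\Phi_T\|\le\epsilon/4$ on $O$, except with probability $C\epsilon^{-d}e^{-cN\epsilon^2}$. A union bound proves (iii).
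\end{proof}

\begin{remark}
The algorithm never uses $\Theta$, and $\Theta$ need not be convex. The proofs of the local Gauss--Newton estimates in \cite[Lemma~3.2 and Theorems~3.1--3.2]{nguyen} use only compactness of the parameter set, LES, and attraction of $\Omega$. On the event in (i), those estimates therefore hold along the whole run, with horizon-independent constants. The clipped iteration of \cite{nguyen} also needs attraction of a larger ball, which we do not claim.
\end{remark}

\begin{remark}
The constants in Theorem~\ref{thm:algorithm} depend on the system, the cost, $\Xcal$, $\gamma$ and $\theta_0$. They come from compactness and may be very large, particularly for small $\gamma$. The conclusion is approximate stationarity of $\Phi$, not global optimality.
\end{remark}

\section{An Example With a Scalar Gain}
\label{sec:example}
The absence of a barrier does not by itself mean that gradient descent leaves $\Acal$. We show that it can. For a constant $a>0$, consider the control-affine plant
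\begin{equation}\label{eq:plant}
\begin{aligned}
z_{k+1}&=\frac{(1+a)z_k+u_k}{1+D(x_k)},\\
y_{k+1}&=\bigl(\tfrac12+z_k^2\bigr)\tanh y_k,
\end{aligned}
\end{equation}
with the linear policy $u=-(a+\theta)z$ and the stage cost $l=\|x\|^2+Ru^2$. The closed loop is \eqref{eq:planar}, and $\Xcal$ is uniform on $[-2,2]^2$.

\begin{proposition}\label{prop:exit}
There are $a\in(0,\frac12]$ and $R>0$ with the following property. From any $\theta_0\in(0,a]$, gradient descent on $\bar\Jcal$ with any positive step sizes of divergent sum reaches an inadmissible parameter after finitely many steps. Almost surely, the same holds for the sample mean of the truncated cost, for all sufficiently large $N$ and every $T$.
\end{proposition}

\begin{proof}
Let $0<\theta\le\frac12$ and $y_0\ne0$. Put $s_k:=\partial_\theta z_k$ and $r_k:=\partial_\theta\log|y_k|$. Differentiating \eqref{eq:planar} gives
\begin{align*}
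|s_{k+1}|&\le(1+2|z_k||z_k-1|)|s_k|+2|z_k|y_k^2|r_k|+2,\\
|r_{k+1}|&\le|r_k|+2|s_k|.
\end{align*}
For $\kappa>0$, we have $2|z_k||z_k-1|\le2\kappa+|z_k|(z_k-1)^2/\kappa$. Hence $E_k:=|s_k|+\kappa|r_k|$ satisfies
\[
E_{k+1}\le\bigl(1+4\kappa+2|z_k|D(x_k)/\kappa\bigr)E_k+2.
\]
Since $D(x_k)$ is bounded, $|z_k|D(x_k)\le C(|z_k|-|z_{k+1}|)$, and these terms have a bounded sum. Thus $\|\partial_\theta x_k\|\le C_\kappa(1+4\kappa)^k$.

Choose $\kappa$ with $1+4\kappa<\min\{1.1,1/c_0\}$. By \eqref{eq:planardecay},
\[
\sum_{k=0}^\infty\bigl(|\partial_\theta z_k^2|+|\partial_\theta y_k^2|\bigr)\le G(x_0):=C(1+4\kappa)^\nu,
\]
and $G$ is integrable by Lemma~\ref{lem:planar}. Set $C_2:=1+\E[G]$, $a:=1/(2C_2)$, and $R:=(C_2+1)/a$.

Consider any average over initial states under which $G$ has mean at most $C_2$ and $z_0^2$ has mean at least one. Since $\E[z_0^2]=\frac43$, this includes the expectation. Almost surely, it also includes the sample mean for all large $N$. For $0<\theta\le a$ and every finite or infinite horizon, the $\theta$-derivative of the averaged cost is at least
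\[
-C_2+R(a+\theta)\bigl(2-(a+\theta)C_2\bigr)\ge-C_2+Ra=1.
\]
Each update therefore lowers $\theta$ by at least the step size, until $\theta\le0$. Such parameters are inadmissible by Lemma~\ref{lem:planar}.
\end{proof}

Adding the ridge term alone only increases this derivative and does not prevent the exit. In contrast, Theorem~\ref{thm:algorithm} applies to \eqref{eq:plant} for every $\gamma>0$.

\section{CONCLUSIONS}
We have characterized the costs $\E\,\Psi(\sum_k(k+1)^s\|x_k\|^p)$ that enforce LES and attraction of the sampling region for all regular nonlinear systems. The condition $p\le s+1$ reflects a decay threshold at $1/k$, which globally stable analytic systems approach as the dimension grows. The growth condition on $\Psi$ is what is needed to detect a single nonconvergent trajectory. The expected quadratic cost meets neither condition. An arbitrarily small modification meets both, and with enough samples, a long enough horizon and small steps it removes the need for a known set of stabilizing parameters. Explicit sample sizes for specific system classes remain open, as does the optimal decay exponent in each fixed dimension.

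\end{document}
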